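# Round-efficient Exploration in Continuous-Time RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based agents for continuous-time reinforcement learning, such as COMBRL, refit their model of the unknown ODE after every episode. We ask how many refits are needed when polynomially many episodes may be run in parallel rounds. In discrete time the answer is roughly the number of time steps, which diverges as the step size shrinks. We determine the answer in continuous time. For Lipschitz dynamics, $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds are necessary and sufficient to learn an $\varepsilon$-accurate model. For Matérn dynamics, the same order is optimal if the agent must deploy policies from a prescribed class. If it may apply arbitrary input signals, the optimum drops to $\Theta(\log\log(1/\varepsilon))$. The upper bounds use one noisy measurement per episode, while the lower bounds hold even if whole trajectories are observed exactly. We also treat the reward-driven setting.

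## 1 Introduction

An agent that explores an unknown system must steer it to the places where measurements are needed. Steering requires a model, and the model requires measurements. COMBRL (Iten et al., 2026) resolves this by alternation. It plans a trajectory of high uncertainty in its current model, runs one episode, and refits. Its guarantees for $N$ episodes therefore use $N$ sequential steps.

Much of this sequential structure might be avoidable. The posterior variance of a Gaussian process (GP) depends only on where measurements were taken, so in ordinary regression all of uncertainty sampling can be scheduled in advance. Unsupervised COMBRL needs its past observations only because a policy may not go where the model predicts. This raises our question: *how many times must the agent stop and re-aim?*

With $H$ discrete time steps, roughly $H$ rounds are needed, because an agent may have to master one layer of states before it can reach the next (Huang et al., 2022). Discretizing an ODE to accuracy $\varepsilon$ then suggests $\mathrm{poly}(1/\varepsilon)$ rounds. On the other hand, the horizon $T$ is fixed, which suggests a constant. We show that both guesses are wrong.

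**Contributions**

- We introduce PIE, an exploration scheme modeled on Picard iteration. With $K$ rounds its error is $(C/K)^K$ plus a statistical term.
- We construct a continuous-time combination lock on which every agent has error at least $(c/K)^K/\log^3N$. This determines the number of rounds for Lipschitz dynamics, including the leading constant.
- We show that Matérn smoothness does not change the order of this number for a prescribed policy class, but reduces it to $\Theta(\log\log(1/\varepsilon))$ if input signals can be spliced together.

## 2 Problem setting

We use the episodic model of Treven et al. (2023) and Iten et al. (2026). The system is
$$\dot x=f^*(x,u),\qquad x(0)=x_0\in\mathbb R^{d_x},\qquad t\in[0,T],$$
with inputs in a compact set $\mathcal U\subset\mathbb R^{d_u}$. Let $d=d_x+d_u$. The agent knows a class $\Pi$ of feedback policies $\pi:\mathbb R^{d_x}\to\mathcal U$. We write $z_\pi(t)=(x_\pi(t),\pi(x_\pi(t)))$ for the true trajectory and $\hat z_\pi(t)$ for the trajectory simulated in a model $\hat f$. A measurement at time $t$ returns $z_\pi(t)$ and a noisy value of $f^*(z_\pi(t))$.

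**Definition 1 ($K$-round agent).** A $K$-round agent divides $N$ episodes into $K$ rounds. It chooses the size, policies and measurement times of each round using only earlier rounds and its own randomness. A *confined* agent deploys only policies from $\Pi$. A *free* agent may also apply any piecewise continuous input $u:[0,T]\to\mathcal U$.

### 2.1 Related work

The closest results are discussed here, and Appendix A credits the techniques we build on.

Iten et al. (2026) state a regret bound $O(\sqrt{\mathcal I_N^3N})$ and an unsupervised bound $O(\sqrt{\mathcal I_N^3/N})$. They estimate the model complexity $\mathcal I_N$ by $O(\gamma_N+\log N)$, where $\gamma_N$ is the maximum information gain. Treven et al. (2023) obtain regret $\tilde O(\gamma_N\sqrt N)$. Both algorithms use $N$ rounds.

Zhao et al. (2025) reduce the number of policy updates to $\log N$ times an eluder dimension. For our classes that dimension can be polynomial in $N$. Their update rule also inspects every episode, whereas our rounds contain many policies and no intermediate feedback.

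In discrete time, Huang et al. (2022) prove that linear MDPs need $\tilde\Omega(H)$ deployments. Zhang et al. (2022) attain near-optimal tabular regret with $O(H+\log\log N)$ batches. We know of no earlier lower bound on rounds for exploring an ODE.

### 2.2 Performance measure

For a known reward $r$, let $J(\pi,f^*)=\int_0^Tr(z_\pi(t))\,dt$. The regret is
$$R_N=\sum_{n\le N}\Big(\sup_{\pi\in\Pi}J(\pi,f^*)-J(\pi_n,f^*)\Big).$$

In the unsupervised setting, the agent returns a model $\hat f$ from the class in Assumption 3 below. We measure
$$\mathcal E=\sup_{\pi\in\Pi}\int_0^T\|(\hat f-f^*)(z_\pi(t))\|\,dt,\qquad \Sigma=\sup_{\pi\in\Pi}\int_0^T\sigma_N(z_\pi(t))\,dt .$$
By Lemma 6, planning in $\hat f$ solves every Lipschitz downstream task up to $O(\mathcal E)$. In $\Sigma$, the function $\sigma_N$ is the GP posterior standard deviation. This is the criterion of Iten et al. (2026, Theorem 2), and our statements about it refer to the Matérn case.

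Fix a sufficiently large constant $A$. The *round complexity* $K^*(\varepsilon)$ is the least $K$ with the following property. For every $\Pi$, some $K$-round agent with $N\le\varepsilon^{-A}$ achieves $\mathcal E\le\varepsilon$ with probability at least $1/2$ on every $f^*$.

### 2.3 Assumptions

**Assumption 1 (Continuity).** Policies in $\Pi$ are $L_\pi$-Lipschitz, and rewards are $L_r$-Lipschitz.

**Assumption 2 (Noise).** Measurement errors are independent and have $\sigma$-sub-Gaussian coordinates.

**Assumption 3 (Dynamics).** We have $f^*\in\mathcal F_\nu$ for a known $\nu\ge1$. In $\mathcal F_1$, each coordinate is bounded by $B$ and $B$-Lipschitz on $\mathbb R^d$. For $\nu>1$, each coordinate has norm at most $B$ in the RKHS of the Matérn-$\nu$ kernel $k$ on $\mathbb R^d$.

We set $\alpha=\nu/(2\nu+d)$. Constants $c,C>0$ may change between lines. They depend on the fixed problem parameters, including $T$, but never on $\Pi,f^*,K,N,\varepsilon$ or the failure probability $\delta$.

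## 3 PIE: Picard-Iteration Exploration

### 3.1 Exploring the simulated reachable sets

A *probe* $(\pi,t)$ with tolerance $\xi\le1$ runs $\pi$ for $\lceil C\xi^{-2}\log(2N/\delta)\rceil$ episodes, measures once per episode at time $t$, and averages. The confidence set $\mathcal M$ consists of all $f\in\mathcal F_\nu$ that match every average within its tolerance. As in COMBRL, any member of $\mathcal M$ may be used for planning.

Call $g\in2\mathcal F_\nu$ *admissible* if, at every probed point, $\|g\|$ is at most twice that probe's tolerance. Our measure of uncertainty is the *width*
$$w(z)=\sup\{\|g(z)\|:\ g\text{ admissible}\}.$$
For a bounded set $Z$ and a resolution $h$, Lemma 7 provides $O(h^{-d})$ interpolation nodes $\mathcal N_h(Z)\subset Z$.

> **Algorithm 1: PIE$(\Pi,K,h,\xi)$.** In each of $K$ rounds:
> 1. Pick any $\hat f\in\mathcal M$.
> 2. For $i=1,\dots,K$, form $Z_i=\{\hat z_\pi(t):\pi\in\Pi,\ t\le iT/K\}$.
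> 3. Write each node of $\mathcal N_h(Z_i)$ as $\hat z_\pi(t)$ with $t\le iT/K$, and schedule the probe $(\pi,t)$ with tolerance $\xi$.
> 4. Run all scheduled probes and update $\mathcal M$.

A probe misses its target by at most a constant times the time integral of the current width. The new width is therefore controlled by the integral of the old one, and repeated integration produces factorial decay.

### 3.2 Splicing input signals

If $f^*$ is differentiable, two nearby trajectories reveal a directional derivative. They remain nearby and distinct under any common continuation. A free agent can thus carry one discovered direction to all later locations in a single round.

Let $u\oplus_s l$ be the input that equals $u$ before time $s$ and $l$ afterwards. Let $w(x)=\sup_{v\in\mathcal U}w(x,v)$. To *scan* $u$ at time $t$ is to probe $(u\oplus_t v,t)$ with tolerance $\xi$ for every constant $v$ in a $\xi$-net of $\mathcal U$. For $\nu>1$, put
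$$a=\tfrac12\min\{\nu-1,1\},\qquad \kappa=a/(d_x+1).$$

> **Algorithm 2: Splicing phase at scale $\rho$.** Set $\eta=\rho^{1+\kappa}$. Take a uniform grid on $[0,T]$ with $\lceil T/\eta\rceil$ steps, and divide the state space into cubes of side $\rho$.
> 1. Build a library $\mathcal L$. For all grid times $s\le t$ and cubes $Q,Q'$, include one input with $\hat x_u(s)\in Q$ and $\hat x_u(t)\in Q'$, if one exists. Set $\mathcal V_0=\mathcal L$.
> 2. For $j=0,\dots,d_x$:
>    - In one round, scan every input in $\mathcal V_j$ at every grid time. Refit the model.
>    - For each grid time $s$ and cube $Q$, choose an input that maximizes $w(\hat x_u(s))$ up to $\eta$ subject to $\hat x_u(s)\in Q$, if feasible. Collect these inputs in $\mathcal G_j$.
>    - Set $\mathcal V_{j+1}=\{u\oplus_s l:\ u\in\mathcal V_j\cup\mathcal G_j,\ s\text{ a grid time},\ l\in\mathcal L\}$.

Each round adds one known direction wherever the width is still large. There are only $d_x$ independent directions, so a phase has constant length.

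### 3.3 Theoretical results

Assumptions 1–3 hold throughout.

**Theorem 1.** *For every $\nu\ge1$, $\Pi$, $K$ and $N$, PIE with suitable $h,\xi$ is a confined $K$-round agent that, with probability at least $1-\delta$, achieves*
$$\mathcal E,\ \Sigma\ \le\ \Big(\frac CK\Big)^K+C\Big(\frac{K^2\log(2N/\delta)}N\Big)^{\alpha}.$$

For Matérn kernels, $\gamma_N=\tilde O(N^{d/(2\nu+d)})$ (Vakili et al., 2021), so $N^{-\alpha}$ corresponds to $\sqrt{\gamma_N/N}$. By comparison, the bound $\sqrt{\gamma_N^3/N}$ gives convergence only for $\nu>d$.

**Theorem 2.** *Let $\nu>1$ and let $\varepsilon$ be sufficiently small. A free agent achieves $\mathcal E,\Sigma\le\varepsilon$ with probability at least $1-\delta$, using $O(\log\log(1/\varepsilon))$ rounds and at most $\varepsilon^{-C}\log(2/\delta)$ episodes.*

The lower bounds allow stronger agents. These observe each trajectory and its derivative continuously and without noise. A free agent may also use any causal controller that reacts to the history of its own episode.

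**Theorem 3.** *Let $d_x\ge3$, $x_0=0$, $\mathcal U=[-1,1]^{d_u}$, $T=2$ and $r(x,u)=x_3$. Let $B$ and $L_\pi$ be sufficiently large constants. For all $K\ge1$ and $N\ge3$ there is a class $\Pi$ such that, for every $K$-round agent, some $f^*\in\mathcal F_\nu$ gives*
$$R_N/N,\ \mathcal E,\ \Sigma\ \ge\ \Delta$$
*with probability at least $3/4$. Here:*

- *(a) $\Delta=(c/K)^K/\log^3N$ if $\nu=1$ and the agent is confined or free;*
- *(b) $\Delta=(2K\log N)^{-CK}$ if $\nu>1$ and the agent is confined;*
- *(c) $\Delta=(2K\log N)^{-Cm^K}$, with $m=\lceil\nu+d/2\rceil$, if $\nu>1$ and the agent is free.*

*In (a) and (c), $\Pi$ can be the class of all $L_\pi$-Lipschitz policies.*

In particular, any fixed number of rounds gives at best polylogarithmic decay in $N$. The case $K=1$ covers system identification with random inputs.

**Corollary 4.** *For the parameters of Theorem 3, the round complexity $K^*(\varepsilon)$ as $\varepsilon\to0$ is:*

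| | Lipschitz dynamics | Matérn dynamics, $\nu>1$ |
|---|---|---|
| Confined | $(1+o(1))\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ | $\Theta\Big(\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$ |
| Free | $(1+o(1))\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ | $\Theta(\log\log(1/\varepsilon))$ |

Combining PIE with policy elimination handles the reward-driven setting.

**Theorem 5.** *For every $\nu\ge1$ and $\Pi$, a confined agent with at most $(\alpha+o(1))\log N/\log\log N$ rounds has $R_N=\tilde O(N^{1-\alpha})$ with probability at least $1-\delta$. For the parameters of Theorem 3, guaranteeing this regret with probability $1/2$ requires $(\alpha-o(1))\log N/\log\log N$ rounds if $\nu=1$. For confined agents and $\nu>1$, it requires $\Omega(\log N/\log\log N)$ rounds.*

All proofs are in Appendix B.

## 4 Conclusion

The sequential depth of continuous-time exploration is unbounded, but it grows more slowly than $\log(1/\varepsilon)$. For Lipschitz systems, Picard iteration attains it exactly to leading order. Smoothness allows far fewer rounds when the agent can recombine its inputs.

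Our results count rounds and episodes, and we do not bound planning time. As in earlier analyses, the constants grow at least exponentially in $T$. We do not claim that the exponent $\alpha$ is optimal, and the polynomial in Theorem 2 has degree $O(d_x^2+d_u)$. The leading constants for Matérn dynamics remain open.

## A Additional related work

**System identification.** For linearly parameterized systems in discrete time, Mania et al. (2022) show that random inputs can fail, and they plan informative trajectories in an estimated model. Musavi et al. (2024) show that random inputs suffice for analytic features under suitable disturbances.

**Parallel algorithms.** Picard iteration is a standard way to parallelize simulation over time; see Anari et al. (2024). In that setting the vector field can be queried anywhere, whereas our agent must reach a point in order to query it. Lower bounds that reveal one hidden stage per round go back to Nemirovski (1994), and they appear in RL in Huang et al. (2022) and Zhang et al. (2022). Our lock fits arbitrarily many stages into a fixed dimension, horizon and norm.

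**Other techniques.** Lemma 7 is the barycentric spanner construction of Awerbuch and Kleinberg (2008). Property (T) below is an explore-or-exploit argument in the style of Kearns and Singh (2002). The induction on dimension in Lemma 9 resembles Krener's (1974) proof of accessibility. The phase lengths in Theorem 5 follow the grids used for batched bandits (Perchet et al., 2016).

## B Theory

### B.1 Preliminaries

The Matérn-$\nu$ norm is equivalent to the norm of $H^{\nu+d/2}(\mathbb R^d)$ (Kanagawa et al., 2018). Uniformly over $g\in2\mathcal F_\nu$, we have:

- **(F1)** $g$ is bounded and Lipschitz.
- **(F2)** On any cube of side $h\le1$, $g$ is within $Ch^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
- **(F3)** If $\nu>1$, the derivative of $g$ is $a$-Hölder.

For $\nu=1$, (F1) and (F2) are immediate. For $\nu>1$, Cauchy–Schwarz bounds the integral of $(1+\|\zeta\|)^{1+a}$ against the modulus of the Fourier transform of $g$, since $1+a<\nu$. This gives (F1) and (F3). For (F2), split $g$ at frequency $1/h$. By Cauchy–Schwarz, the high part is at most $Ch^\nu$, and the derivatives of order $q=\lfloor\nu\rfloor+1$ of the low part are at most $Ch^{\nu-q}$. Now Taylor-expand the low part.

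By (F1), all true and simulated state trajectories are Lipschitz in time and remain in a fixed bounded set. The width $w$ is bounded and Lipschitz, and it decreases as probes are added.

There are at most $N$ probes. By a union bound, with probability at least $1-\delta$ every average is within its tolerance of the true value. All upper bounds are proved on this event. On it, $f^*\in\mathcal M$, and $\|\hat f-f^*\|\le w$ for every $\hat f\in\mathcal M$.

The GP posterior covariance is the reproducing kernel for the squared norm $\|g\|_k^2+\sigma^{-2}\sum_ng(z_n)^2$, where the sum runs over all measurements (Srinivas et al., 2012). Hence
$$\sigma_N(z)=\sup\Big\{g(z):\ \|g\|_k^2+\sigma^{-2}\sum_ng(z_n)^2\le1\Big\}.\tag{1}$$
Any such $g$ has $|g|\le C\xi$ at a point probed with tolerance $\xi$. A fixed multiple of $(g,0,\dots,0)$ is therefore admissible, and $\sigma_N\le Cw$. To bound $\mathcal E$ and $\Sigma$, it thus suffices to bound $w$ on true trajectories.

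**Lemma 6.** *For any $\hat f\in\mathcal F_\nu$ and any Lipschitz policy or input signal $\pi$, with $e=\|\hat f-f^*\|$,*
$$\|\hat z_\pi(t)-z_\pi(t)\|\le C\min\Big\{\int_0^te(z_\pi(s))\,ds,\ \int_0^te(\hat z_\pi(s))\,ds\Big\}.$$

*Proof.* Both closed-loop fields are Lipschitz. So $\|\dot{\hat x}-\dot x\|$ is at most $C\|\hat x-x\|+e(z_\pi)$, and also at most $C\|\hat x-x\|+e(\hat z_\pi)$. Apply Grönwall's inequality to each bound. ∎

**Lemma 7.** *Let $Z$ be a nonempty subset of a fixed bounded set, and let $h\le1$. There is a set $\mathcal N_h(Z)\subset Z$ of at most $Ch^{-d}$ points such that every $g\in2\mathcal F_\nu$ satisfies*
$$\sup_Z\|g\|\le C\Big(h^\nu+\max_{\mathcal N_h(Z)}\|g\|\Big).$$

*Proof.* Consider a grid cube $Q$ of side $h$ that meets $Z$. Let $p_1,\dots,p_D$ be a basis for the restrictions to $Z\cap Q$ of the polynomials of degree at most $\lfloor\nu\rfloor$. Then $D\le C$. Choose nodes $z_1,\dots,z_D\in Z\cap Q$ for which $|\det(p_i(z_j))|$ is at least half its supremum.

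By Cramer's rule, each $z\in Z\cap Q$ has coefficients $|b_j|\le2$ such that $p(z)=\sum_jb_jp(z_j)$ for all these polynomials. Apply this to the polynomial from (F2), and take the union of the nodes over all cubes. ∎

### B.2 Analysis of PIE

**Lemma 8.** *Let $W_0$ and $W$ be the values of $\sup_{\pi\in\Pi,\,t\le T}w(z_\pi(t))$ before and after Algorithm 1. Then*
$$W\le C(h^\nu+\xi)+(C/K)^KW_0 .$$
*The algorithm uses at most $CK^2h^{-d}\xi^{-2}\log(2N/\delta)$ episodes.*

*Proof.* Let $W_j(i)$ be the supremum of $w(z_\pi(t))$ after round $j$, over $\pi\in\Pi$ and $t\le iT/K$. By Lemma 6, in round $j+1$ the simulated and true trajectories differ up to time $iT/K$ by at most
$$e_i=\frac CK\sum_{i'\le i}W_j(i').$$

Let $g$ be admissible after round $j+1$. Each node of $Z_i$ is within $e_i$ of a probed point, so $\|g\|\le2\xi+Ce_i$ at the nodes. Lemma 7 gives $\|g\|\le C(h^\nu+\xi+e_i)$ on $Z_i$. Every true point $z_\pi(t)$ with $t\le iT/K$ is within $e_i$ of $Z_i$. Therefore
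$$W_{j+1}(i)\le\varepsilon_0+\lambda\sum_{i'\le i}W_j(i'),\qquad \varepsilon_0=C(h^\nu+\xi),\quad\lambda=C_1/K.$$

Taking partial sums $j$ times turns the all-ones vector into a vector whose $K$-th entry is $\binom{K+j-1}{j}$. For $\lambda\le1/2$, iterating the recursion yields
$$\begin{aligned}
W&\le\varepsilon_0\sum_{j\ge0}\binom{K+j-1}{j}\lambda^j+\binom{2K-1}{K}\lambda^KW_0\\
&\le\varepsilon_0(1-\lambda)^{-K}+(4\lambda)^KW_0\ \le\ e^{2C_1}\varepsilon_0+(4\lambda)^KW_0 .
\end{aligned}$$
For $\lambda>1/2$, the last bound holds because $W\le W_0$. Finally, each round has at most $CKh^{-d}$ probes, which gives the episode count. ∎

*Proof of Theorem 1.* Set $\xi=h^\nu$ and $h^{2\nu+d}=CK^2\log(2N/\delta)/N$, so that at most $N$ episodes are needed. If $h\le1$, apply Lemma 8 with $W_0\le C$. If $h>1$, the claim follows from $w\le C$ without any probes. ∎

### B.3 Analysis of splicing

In this subsection, $W=\sup_{u,t}w(x_u(t))$, where $u$ ranges over all input signals.

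**Lemma 9.** *Let $\nu>1$. There is a constant $\rho_0>0$ with the following property. If $W\le\rho\le\rho_0$ and $\xi\le\rho^2$, then Algorithm 2 uses $d_x+1$ rounds and at most $\rho^{-C}$ scans, and it ends with $W\le C\rho^{1+\kappa}$.*

*Proof.* We have $|\mathcal L|\le C\eta^{-2}\rho^{-2d_x}$ and $|\mathcal G_j|\le C\eta^{-1}\rho^{-d_x}$. The recursion for $\mathcal V_j$ has constant length, so the number of scans is polynomial in $1/\rho$.

Let $w_j$ and $\hat x^j_u$ be the width and the simulated trajectory after round $j$. By Lemma 6, every trajectory simulated during the phase is within $C\rho$ of the true one. The definition of $\mathcal L$ then gives:

**(L)** For any input $u$ and grid times $s\le t$, some $l\in\mathcal L$ has true states at $s$ and $t$ within $C\rho$ of those of $u$.

Lemma 6, together with the Lipschitz continuity of $w_j$ and of the trajectories, also gives:

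**(T)** Fix an input $u$ and a grid time $t$. Let $M$ and $\hat M$ be the maxima of $w_j(x_u(s))$ and $w_j(\hat x^j_u(s))$ over grid times $s\le t$. Then $M\le C(\hat M+\eta)$ and $\hat M\le C(M+\eta)$.

Call inputs $u_0,\dots,u_j$ a *$j$-bundle at $(t,x)$ with constant $D$* if their true states $y_i=x_{u_i}(t)$ satisfy
$$\|y_i-x\|\le D\rho\quad\text{for all }i,\qquad \|(y_1-y_0)\wedge\dots\wedge(y_j-y_0)\|\ge\eta^j/D .$$
The empty wedge product has norm 1.

**Claim.** For $j=0,\dots,d_x$ there is a constant $D_j\ge1$ such that, whenever $t$ is a grid time and $w_j(x_u(t))>D_j\eta$:

1. $\mathcal V_j$ contains a $j$-bundle at $(t,x_u(t))$ with constant $D_j$;
2. appending $u$ to it gives a $(j+1)$-bundle at $(t,x_u(t))$ with constant $D_j$.

Both statements remain true when $D_j$ is increased. Statement 1 for $j=0$ follows from (L). We now prove two implications.

*Statement 1 implies statement 2, after increasing $D_j$.* Let $x=x_u(t)$, and let $x'$ be its orthogonal projection onto the affine hull of $y_0,\dots,y_j$. Then $\|x'-y_0\|\le C\rho$. Write $x'-y_0=\sum_ib_i(y_i-y_0)$. Cramer's rule gives $|b_i|\le C(\rho/\eta)^j$.

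Fix $v\in\mathcal U$ and a function $g$ that is admissible after round $j$. The states $y_i$ have been scanned, so $\|g(y_i,v)\|\le C\xi\le C\rho^{1+a}$. By (F3), $g(\cdot,v)$ is within $C\rho^{1+a}$ of an affine map on a ball that contains $x'$ and all $y_i$. Hence
$$\|g(x',v)\|\le C\rho^{1+a}(\rho/\eta)^j=C\rho^{1+a-\kappa j}\le C\eta ,$$
where we used $j\le d_x$. It follows that $w_j(x)\le C(\eta+\|x-x'\|)$. If $w_j(x)>2C\eta$, then $\|x-x'\|\ge\eta$. In that case, appending $u$ multiplies the norm of the wedge product by at least $\eta$.

*Statement 2 for $j<d_x$ implies statement 1 for $j+1$.* Suppose that $w_{j+1}(x_u(t))>D\eta$, where $D$ is large compared with $D_j$. The same inequality holds for $w_j$. By (T), some grid time $s'\le t$ has $w_j(\hat x^j_u(s'))\ge(D/C-1)\eta$.

Let $u'\in\mathcal G_j$ be the input chosen for $s'$ and the cube that contains $\hat x^j_u(s')$. Then
$$w_j(\hat x^j_{u'}(s'))\ge(D/C-2)\eta,\qquad \|x_{u'}(s')-x_u(s')\|\le C\rho .$$
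Apply (T) to $u'$. For $D$ large enough, some grid time $s\le s'$ has $w_j(x_{u'}(s))>D_j\eta$. Statement 2 now supplies a $(j+1)$-bundle $u_0,\dots,u_{j+1}\in\mathcal V_j\cup\mathcal G_j$ at $(s,x_{u'}(s))$. Denote its states at time $s$ by $y_i$.

It remains to transport this bundle to time $t$. The input $u'\oplus_{s'}u$ has state $x_{u'}(s)$ at time $s$. By Grönwall's inequality, its state at time $t$ is within $C\rho$ of $x_u(t)$. By (L), some $l\in\mathcal L$ satisfies
$$\|x_l(s)-x_{u'}(s)\|\le C\rho,\qquad\|x_l(t)-x_u(t)\|\le C\rho .$$

Let $\Phi$ be the true flow from $s$ to $t$ under $l$. The inputs $u_i\oplus_sl$ belong to $\mathcal V_{j+1}$, and their states at time $t$ are $\Phi(y_i)$. Since $\Phi$ is Lipschitz, these states are within $C\rho$ of $x_u(t)$. By (F3) and the variational equation,
$$\Phi(y_i)-\Phi(y_0)=\Phi'(y_0)(y_i-y_0)+O(\rho^{1+a}),$$
and all singular values of $\Phi'(y_0)$ lie in $[c,C]$. The wedge product of these $j+1$ differences therefore has norm at least
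$$c\eta^{j+1}-C\rho^{j+1+a}.$$
Because $\kappa(j+1)\le\kappa d_x<a$, this is at least $c\eta^{j+1}/2$ when $\rho_0$ is small. This proves the claim.

There is no $(d_x+1)$-bundle in $\mathbb R^{d_x}$. Statement 2 for $j=d_x$ thus forces $w_{d_x}(x_u(t))\le D_{d_x}\eta$ for all inputs and grid times. Lipschitz continuity extends the bound $C\eta$ to all times. ∎

*Proof of Theorem 2.* Decrease $\rho_0$ so that the conclusion of Lemma 9 implies $W\le\rho^{1+\kappa/2}$. Use tolerance $\xi=\varepsilon^2$ throughout.

The proof of Lemma 8 applies unchanged when $\Pi$ is replaced by the set of all inputs. The true trajectories then contain every pair $(x_u(t),v)$. So PIE with constant $K$ and $h$ achieves $W\le\rho_0$.

Next, run Algorithm 2 at the scales $\rho_{p+1}=\rho_p^{1+\kappa/2}$ for as long as $\rho_p>\varepsilon$. After $O(\log\log(1/\varepsilon))$ phases we have $W\le\varepsilon$. Each phase uses at most $\varepsilon^{-C}$ scans, and each scan uses $O(\xi^{-d_u-2}\log(2N/\delta))$ episodes.

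Every feedback trajectory is the trajectory of an input signal, so $\mathcal E,\Sigma\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### B.4 Lower bounds

*Proof of Theorem 3.* The system has a clock $x_1$, a register $x_2$ and a score $x_3$. The agent repeatedly writes a guess into the register, and the system then compares the guess with a hidden bit. Each stage opens only if the score from the preceding stage is high. All other state coordinates stay at zero, and only the input $u_1$ has an effect.

**Construction.** Put
$$P=K+1,\qquad \ell=\lceil8\log(4N+4)\rceil,\qquad \tau=1/(2P\ell).$$
Let $m=1$ in case (a) and $m=\lceil\nu+d/2\rceil$ otherwise. Fix three smooth functions with bounded derivatives:

- $\varphi\ge0$ is nonzero, 1-Lipschitz and supported in $(0,1)$;
- $\psi$ takes values in $[-1,1]$ and has $\psi(\pm1)=\pm1$;
- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,-1/4]$ and equals 1 on $[0,\infty)$.

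Step $i\in\{1,\dots,P\ell\}$ belongs to stage $p(i)=\lceil i/\ell\rceil$. It consists of a write slot $[(2i-2)\tau,(2i-1)\tau]$ and a read slot $[(2i-1)\tau,2i\tau]$. The corresponding bumps are
$$\varphi_i^{\rm w}(t)=\varphi(t/\tau-2i+2),\qquad\varphi_i^{\rm r}(t)=\varphi(t/\tau-2i+1).$$

Let $\Delta_0=\omega=\frac12\tau^{m+2}\int\varphi^2$, and define
$$\Delta_p=\frac{\int\varphi}{2P}\,\Delta_{p-1}^m\ \ \text{in (a), (c)},\qquad \Delta_p=\frac{\int\varphi^2}{2P}\,\omega^m\Delta_{p-1}\ \ \text{in (b)}.\tag{2}$$
Then $\Delta_p\le\omega\le\tau$. Let $S_p=\Delta_1+\dots+\Delta_p$, with $S_0=0$. The gate of stage $p$ is
$$G_p(x_3)=\chi\big((x_3-S_{p-1})/\Delta_{p-1}\big).$$

For a key $\theta\in\{\pm1\}^{P\ell}$, the dynamics are
$$\dot x_1=1,\qquad\dot x_2=\tau^mu_1\sum_i\varphi_i^{\rm w}(x_1),\qquad \dot x_3=\psi(x_2/\omega)\sum_i\theta_i\,\varphi_i^{\rm r}(x_1)\,\Gamma_{p(i)} .\tag{3}$$
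Here $\Gamma_p=\Delta_{p-1}^mG_p(x_3)$ in (a) and (c), and $\Gamma_p=\omega^mu_1$ in (b).

For $b\in[-1,1]^{P\ell}$, let $\pi_b$ be the policy with
$$u_1=\tau\sum_ib_i\varphi_i^{\rm w}(x_1)+\mathbf 1_{\text{case (b)}}\sum_i\varphi_i^{\rm r}(x_1)\,\Delta_{p(i)-1}\,G_{p(i)}(x_3)$$
and all other inputs zero. These policies take values in $\mathcal U$, and their Lipschitz constants are uniformly bounded. In (b), let $\Pi=\{\pi_b\}$, so that the policy class implements the gates. In (a) and (c), let $\Pi$ contain all $L_\pi$-Lipschitz policies. In no case does $\Pi$ depend on $\theta$.

**Regularity.** The summands in (3) have disjoint supports. Each derivative of a summand of $\dot x_3$ costs a factor $O(1/\Delta_{p-1})$ in (a) and (c), and $O(1/\omega)$ in (b). For $\dot x_2$, it costs $O(1/\tau)$. So all derivatives of order at most $m$ are bounded by a constant on $[-4,4]^d$.

All trajectories stay in $[-3,3]^d$. Multiply (3) by a fixed smooth cutoff that equals 1 there and is supported in $[-4,4]^d$. The resulting field $f^*$ has bounded $C^m$ and $H^m$ norms. It therefore lies in $\mathcal F_\nu$ when $B$ is a large enough constant.

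**The optimal policy.** Consider any permitted episode and a read slot $i$ of stage $p$. The register is constant during this slot, and
$$\dot x_3=\theta_i\,\psi(x_2/\omega)\,G_p(x_3)\,v_i(t),\qquad v_i\ge0,\qquad\int v_i=\Delta_p/\ell .\tag{4}$$
Here $v_i=\Delta_{p-1}^m\varphi_i^{\rm r}$ in (a) and (c), and $v_i=\omega^m\Delta_{p-1}(\varphi_i^{\rm r})^2$ in (b). Outside read slots, $\dot x_3=0$.

Under $\pi_b$, write slot $i$ changes $x_2$ by $2\omega b_i$. Let $\pi^*=\pi_b$ with $b_i=(\theta_i-\theta_{i-1})/2$ and $\theta_0=0$. Then $x_2=\theta_i\omega$ in read slot $i$. By induction over the stages, the current gate always equals 1, so $\dot x_3=v_i$. Thus $\pi^*$ maximizes $x_3$ at every time, and it has $x_3=S_P$ on $[1,2]$.

**Failing a stage.** An episode *passes* stage $p$ if $x_3>S_p-\Delta_p/4$ at the end of that stage. At the start of the stage we have $x_3\le S_{p-1}$. By (4), passing therefore requires $\theta_i\psi(x_2/\omega)>0$ in more than $3\ell/4$ of the stage's read slots.

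The thresholds $S_p-\Delta_p/4$ increase with $p$. After a failure, all later gates vanish and $x_3$ stays constant. Such an episode has $x_3\le S_P-\Delta_P/4$ on $[1,2]$, so its return is at least $\Delta_P/4$ below the optimum. Moreover, the summands of $\dot x_3$ from later stages vanish along its entire trajectory.

**One stage per round.** Draw $\theta$ uniformly. Add a fictitious round $P$ with a single episode, which runs a policy in $\Pi$ that is $\Delta_P/8$-optimal for the agent's output model.

Let $f^{(j)}$ be $f^*$ with the summands of $\dot x_3$ from stages after $j$ removed. Consider an auxiliary experiment in which round $j$ is run on $f^{(j)}$. Stop it after the first round $j$ in which some episode passes stage $j$.

In this experiment, the choices that define round $j$ are independent of the bits of stage $j$. Within any one episode, the register value in read slot $i$ is fixed before $\theta_i$ has any effect. So $\theta_i\psi(x_2/\omega)>0$ has conditional probability at most $1/2$, given the earlier rounds and the past of that episode. The number of such slots in stage $j$ is dominated by a $\mathrm{Binomial}(\ell,1/2)$ variable. By Hoeffding's inequality, the episode passes stage $j$ with conditional probability at most
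$$e^{-\ell/8}\le1/(4N+4).$$

There are at most $N+1$ episodes. With probability at least $3/4$, no episode of any round $j$ passes stage $j$. On this event the removed summands vanish along every trajectory, so by induction over the rounds the auxiliary experiment coincides with the real one. Averaging over $\theta$ gives a fixed key for which the event has probability at least $3/4$.

**Consequences.** On this event, the following bounds hold.

- Every episode fails some stage, so $R_N\ge N\Delta_P/4$.
- The policy of round $P$ loses at least $\Delta_P/4$. By Lemma 6 it loses at most $C\mathcal E+\Delta_P/8$. Hence $\mathcal E\ge c\Delta_P$.
- For $\nu>1$, the function $g=f^*_3-f^{(K)}_3$ has $\|g\|_k\le C$ and vanishes at every point visited in rounds $1,\dots,K$. By (1), $\sigma_N\ge c|g|$. Since $g$ integrates to $\Delta_P$ along $z_{\pi^*}$, we obtain $\Sigma\ge c\Delta_P$.

It remains to solve (2). We have $\ell\le C\log N$ and $\omega=c(P\ell)^{-m-2}$.

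- In (a), $\Delta_P=\omega(c/P)^P\ge(c'/K)^K/\log^3N$.
- In (b), $\Delta_P=\omega(c\,\omega^m/P)^P\ge(2K\log N)^{-CK}$.
- In (c), $\log(1/\Delta_p)=m\log(1/\Delta_{p-1})+\log(CP)$ with $m\ge2$. Hence $\log(1/\Delta_P)\le Cm^K\log(2K\log N)$.

Absorbing constant factors gives the stated values of $\Delta$. ∎

*Proof of Corollary 4.* The least $K$ with $(C/K)^K\le\varepsilon/2$ is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For this $K$ and $A>1/\alpha$, the second term of Theorem 1 is eventually at most $\varepsilon/2$. Together with Theorem 2, this gives all upper bounds.

Conversely, success requires $\Delta\le\varepsilon$ in Theorem 3, where $\log N\le A\log(1/\varepsilon)$. In (a), this means
$$K\log(K/c)\ge\log(1/\varepsilon)-O(\log\log(1/\varepsilon)).$$
In (b), it means $CK\log(2K\log N)\ge\log(1/\varepsilon)$. In (c), it means $Cm^K\log(2K\log N)\ge\log(1/\varepsilon)$. Solving for $K$ gives the lower bounds. ∎

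### B.5 The reward-driven setting

*Proof of Theorem 5.* Let $\varepsilon_p=N^{-\alpha(1-\alpha^p)}$, so that $\varepsilon_0=1$. Let $\bar p=O(\log\log N)$ be the least index with $\alpha^{\bar p}\log N\le1$. Start with $\Pi_1=\Pi$.

In phase $p\le\bar p$, run PIE on $\Pi_p$ with $h^\nu=\xi=\varepsilon_p$, keeping all earlier data. Use the least number of rounds $K_p$ for which the factor $(C/K_p)^{K_p}$ of Lemma 8 is at most $\varepsilon_p/(2\varepsilon_{p-1})$.

Let $W_p$ be the supremum of the width over the trajectories of $\Pi_p$ after phase $p$. The classes $\Pi_p$ defined below are nested, so Lemma 8 gives
$$W_p/\varepsilon_p\le C+\tfrac12W_{p-1}/\varepsilon_{p-1},\qquad W_0\le C.$$
Hence $W_p\le C\varepsilon_p$. By Lemma 6, the predicted returns on $\Pi_p$ are accurate to $C_2\varepsilon_p$.

Let $\Pi_{p+1}$ consist of the policies in $\Pi_p$ whose predicted return is within $3C_2\varepsilon_p$ of the supremum. This preserves the supremum of the true return, and every survivor is $5C_2\varepsilon_p$-optimal. After phase $\bar p$, use one more round to run any survivor. Stop whenever $N$ episodes have been used.

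Phase $p$ has $\tilde O(\varepsilon_p^{-1/\alpha})=\tilde O(N^{1-\alpha^p})$ episodes, each with regret $O(\varepsilon_{p-1})=O(N^{-\alpha+\alpha^p})$. The final round costs $O(N\varepsilon_{\bar p})=O(N^{1-\alpha})$. Summing gives $R_N=\tilde O(N^{1-\alpha})$.

To count rounds, let $y_p=\log(\varepsilon_{p-1}/\varepsilon_p)$, so that $\sum_py_p\le\alpha\log N$. We always have $K_p\le C+y_p$, and $K_p=(1+o(1))y_p/\log y_p$ as $y_p\to\infty$. The phases with $y_p\ge\log N/(\log\log N)^3$ therefore contribute at most $(\alpha+o(1))\log N/\log\log N$ rounds. The remaining phases contribute $O(\log N/(\log\log N)^2)$.

For the converse, Theorem 3 requires $\Delta\le N^{-\alpha+o(1)}$. Case (a) gives $K\log(K/c)\ge(\alpha-o(1))\log N$, and case (b) gives $CK\log(2K\log N)\ge(\alpha-o(1))\log N$. These imply the two stated lower bounds. ∎
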